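\documentclass[twoside,a4paper]{article}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{hyperref}
\allowdisplaybreaks[4]
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{notations}[proposition]{Notations}
\newtheorem{remark}[proposition]{Remark}
\newenvironment{proof}[1][Proof]{\par\noindent\emph{#1.}---\ }{\hfill$\square$\par\medskip}
\def\ms#1#2{{({#1}\times{#2})}}
\def\K{\mathbb{K}}
\def\Q{\mathbb{Q}}
\def\one{\mathbf{1}}
\def\dotw#1#2{({#1}\mid{#2})}
\title{Multiplying~$\ms{8}{8}$ matrices with~$304$ commutative multiplications in characteristic zero}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Two~$\ms{8}{8}$ matrices over a commutative $\Q$-algebra can be multiplied with~$304$ multiplications, where Waksman's algorithm of~1970 takes~$316$. As usual, products by constants are not counted.
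The construction gives~${n^{2}(3n+14)/8}$ multiplications for every even~${n\geq 4}$ if real algebraic constants are allowed.
Rational constants suffice for~${n=8,12,16}$ and~$24$; for any even~${n\geq4}$ they cost at most~${n^{2}/4-1}$ further multiplications.
The entries must commute, so these counts are not bounds on tensor rank.
\end{abstract}

\section{Introduction}
Let~$\K$ be a field. We write~$[n_{1},n_{2},n_{3}]$ for the \emph{commutative} cost of multiplying an~$\ms{n_{1}}{n_{2}}$ matrix by an~$\ms{n_{2}}{n_{3}}$ matrix.
This is the least number of products of two $\K$-linear forms, each in the entries of both matrices, whose $\K$-span contains the entries of the result.
Such an algorithm works over any commutative $\K$-algebra.
We call~$\K$ \emph{$m$-admissible} if there are coprime monic polynomials~$f,g$ of degree~$m$ such that~${g-f}$ has degree~${m-1}$ and each of~$f$, $g$ and~${g-f}$ splits into distinct linear factors over~$\K$.
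Our main result is the following.

\begin{proposition}\label{prop:main}---
Let~${l\geq1}$ and~${m,q\geq2}$. If~$\K$ has characteristic other than~$2$ and at least~$2m$ elements, then
\begin{equation}\label{eq:main}
[2l,2m,qm]\leq (l+1)\left(q\,\frac{m(3m+1)}{2}+\mu\right)-4m
\end{equation}
with~${\mu=4m-1}$. If moreover~$\K$ is $m$-admissible, one can take~${\mu=3m}$.
\end{proposition}

The field of real algebraic numbers is $m$-admissible for all~$m$, and~$\Q$ is $m$-admissible for~${m=2,3,4,6,8,12}$ (Lemma~\ref{lem:admissible}).
With~${l=m}$, ${q=2}$ and~${n=2m}$, the admissible case reads
\begin{equation}\label{eq:square}
[n,n,n]\leq \tfrac{3}{8}\,n^{3}+\tfrac{7}{4}\,n^{2}.
\end{equation}
Over~$\Q$, this gives~$304$ multiplications for~${n=8}$, $900$ for~${n=12}$ and~$1984$ for~${n=16}$.

The reference point is Waksman's refinement~\cite{waksman} of Winograd's inner product algorithm~\cite{winograd}:
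\begin{equation}\label{eq:waksman}
[n_{1},n_{2},n_{3}]\leq n_{2}\,(n_{1}n_{3}+n_{1}+n_{3}-1)/2\qquad(n_{2}\ \textrm{even}).
\end{equation}
Rosowski~\cite{rosowski} extended this bound to odd~${n_{2}\geq3}$ and~${n_{3}\geq 3}$, with~${(n_{1}-1)/2}$ more multiplications when~$n_{3}$ is even.
A recent computer search in small sizes reached these counts without beating them~\cite{wood}.
For larger sizes, one places a non-commutative algorithm on top of~(\ref{eq:waksman}), as in~\cite{drevet}.
One step of Strassen's algorithm~\cite{strassen} gives~${\frac{7}{16}n^{3}+\frac{7}{4}n^{2}-\frac{7}{4}n}$, which does not pay for~${n=8}$.
To our knowledge, Waksman's~$316$ was still the best count in that size.
The bound~(\ref{eq:square}) lowers the cubic coefficient to~$3/8$ and keeps the quadratic term of the Strassen step.
It is below both counts for every even~${n\geq8}$; the appendix has further comparisons.

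Our starting point is Sedoglavic's note~\cite{sedoglavic}, in which a square product is cut into rectangular ones that are then evaluated by the best available algorithms.
We also cut into rectangular products, with only two rows, and treat them by the method of Hopcroft and Kerr~\cite{hopcroft}.
We then merge the multiplications in pairs, following Winograd.
The merging creates unwanted quadratic terms, and removing them in the usual way costs more than is gained: one arrives at~$338$ multiplications for~${n=8}$.
The new point is that, for suitable weights, the unwanted terms coming from a pair of rows can be computed with~$3m$ multiplications instead of~${m(3m+1)/2}$.

Section~\ref{sec:divide} sets up the products and Section~\ref{sec:conquer} removes the unwanted terms.
Section~\ref{sec:nine} deals with leftover rows and columns, and takes the~$\ms{9}{9}$ product over~$\Q$ from~$441$ to~$438$ commutative multiplications.

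\section{Divide}\label{sec:divide}
Let~$N$ be a~$\ms{2l}{2m}$ matrix and~$M$ a~$\ms{2m}{qm}$ matrix.
We cut~$N$ into \emph{slices}~${N_{1},\ldots,N_{l}}$ of two rows, and~$M$ into~$q$ \emph{blocks} of~$m$ columns.
The product of a slice~$x$ by a block is written
\begin{equation}\label{eq:slice}
\begin{pmatrix}u&\tilde u\\ v&\tilde v\end{pmatrix}
\begin{pmatrix}B\\ \tilde B\end{pmatrix}
=\begin{pmatrix}uB+\tilde u\tilde B\\ vB+\tilde v\tilde B\end{pmatrix},
\end{equation}
where~$u,\tilde u,v,\tilde v$ are rows of length~$m$ and~$B,\tilde B$ are~$\ms{m}{m}$ matrices.

\begin{notations}\label{not:forms}---
Fix coprime monic polynomials~$f,g$ of degree~$m$, each with~$m$ distinct roots in~$\K$.
If~$\K$ is $m$-admissible, take them as in the definition.
Let~${t_{1},\ldots,t_{m}}$ be the roots of~$f$ and write
\begin{equation}\label{eq:weights}
\frac{g(s)}{f(s)}=1+\sum_{j}\frac{w_{j}}{s-t_{j}},\qquad W=\sum_{j}w_{j},\qquad h_{jk}=t_{k}-t_{j}.
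\end{equation}
The weights~${w_{j}=g(t_{j})/f'(t_{j})}$ are non-zero, and~$W$ is the coefficient of~$s^{m-1}$ in~${g-f}$.
Changing the sign of all the roots changes~$W$ into~$-W$ and preserves our hypotheses, so we may assume~${W\neq1}$.

For~${j\neq k}$, we define linear forms in~$(u,v)$,
\[
d_{k}=u_{k}+t_{k}v_{k},\qquad \delta_{jk}=d_{j}-d_{k},\qquad p_{jk}=\delta_{jk}+h_{jk}v_{j},
\]
and linear forms in~$B$,
\[
b_{jk}=\frac{h_{jk}B_{jk}}{w_{j}},\quad
c_{jk}=-\frac{b_{jk}+b_{kj}}{h_{jk}},\quad
\beta_{k}=\sum_{i}B_{ik},\quad
\gamma_{k}=\frac{\sum_{i}w_{i}B_{ki}}{(W-1)\,w_{k}}.
\]
A tilde denotes the same form evaluated on~$(\tilde u,\tilde v)$ or on~$\tilde B$.
\end{notations}

Both~$\delta_{jk}$ and~$c_{jk}$ are antisymmetric in~$(j,k)$, and we have
\begin{equation}\label{eq:p}
p_{jk}=u_{j}+t_{k}v_{j}-d_{k},\qquad p_{kj}=-(\delta_{jk}+h_{jk}v_{k}).
\end{equation}
The next lemma is a weighted form of the algorithm of Hopcroft and Kerr~\cite{hopcroft} for a~$\ms{2}{m}$ by~$\ms{m}{m}$ product, with their count of~${m(3m+1)/2}$ multiplications.

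\begin{lemma}\label{lem:hk}--- For every~$k$,
\begin{subequations}
\begin{align}
(uB)_{k}+t_{k}(vB)_{k}&=\sum_{j\neq k}\frac{w_{j}}{h_{jk}}\,p_{jk}b_{jk}+d_{k}\beta_{k},\label{eq:hk1}\\
(vB)_{k}&=\sum_{j\neq k}w_{j}\left(\frac{p_{jk}b_{jk}-p_{kj}b_{kj}}{h_{jk}^{2}}+\frac{\delta_{jk}c_{jk}}{h_{jk}}\right)+(W-1)\,v_{k}\gamma_{k}.\label{eq:hk2}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
By~(\ref{eq:p}), the term of index~$j$ in~(\ref{eq:hk1}) is~${(u_{j}+t_{k}v_{j}-d_{k})B_{jk}}$.
Adding~$d_{k}\beta_{k}$ cancels the terms~$-d_{k}B_{jk}$ and supplies~${(u_{k}+t_{k}v_{k})B_{kk}}$.

For~(\ref{eq:hk2}), we have
\[
p_{jk}b_{jk}-p_{kj}b_{kj}=\delta_{jk}(b_{jk}+b_{kj})+h_{jk}(v_{j}b_{jk}+v_{k}b_{kj}).
\]
By the choice of~$c_{jk}$, the term of index~$j$ is therefore
\[
\frac{w_{j}}{h_{jk}}(v_{j}b_{jk}+v_{k}b_{kj})=v_{j}B_{jk}-\frac{w_{j}}{w_{k}}\,v_{k}B_{kj}.
\]
Adding~${(W-1)v_{k}\gamma_{k}}$ cancels the terms in~$B_{kj}$ and supplies~$v_{k}B_{kk}$.
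\end{proof}

The product~(\ref{eq:slice}) calls for Lemma~\ref{lem:hk} twice, with and without tildes.
We merge each multiplication with its twin, as in~\cite{winograd}:
\begin{equation}\label{eq:products}
\begin{aligned}
P_{jk}&=(p_{jk}+\tilde b_{jk})(\tilde p_{jk}+b_{jk}),&\qquad D_{k}&=(d_{k}+\tilde\beta_{k})(\tilde d_{k}+\beta_{k}),\\
Q_{jk}&=(\delta_{jk}+\tilde c_{jk})(\tilde\delta_{jk}+c_{jk}),& E_{k}&=(v_{k}+\tilde\gamma_{k})(\tilde v_{k}+\gamma_{k}).
\end{aligned}
\end{equation}
Since~${Q_{jk}=Q_{kj}}$, their number is
\[
r=m(m-1)+\frac{m(m-1)}{2}+2m=\frac{m(3m+1)}{2}.
\]
We combine them with the coefficients of Lemma~\ref{lem:hk}:
\begin{equation}\label{eq:ST}
\begin{aligned}
S_{k}&=\sum_{j\neq k}\frac{w_{j}}{h_{jk}}\,P_{jk}+D_{k},\\
T_{k}&=\sum_{j\neq k}w_{j}\left(\frac{P_{jk}-P_{kj}}{h_{jk}^{2}}+\frac{Q_{jk}}{h_{jk}}\right)+(W-1)\,E_{k}.
\end{aligned}
\end{equation}
As the entries commute, ${P_{jk}=p_{jk}\tilde p_{jk}+(p_{jk}b_{jk}+\tilde p_{jk}\tilde b_{jk})+b_{jk}\tilde b_{jk}}$, and the other products expand in the same way.
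Lemma~\ref{lem:hk} then gives
\begin{equation}\label{eq:split}
\begin{aligned}
S_{k}&=S_{k}^{x}+(uB+\tilde u\tilde B)_{k}+t_{k}(vB+\tilde v\tilde B)_{k}+S_{k}^{B},\\
T_{k}&=T_{k}^{x}+(vB+\tilde v\tilde B)_{k}+T_{k}^{B}.
\end{aligned}
\end{equation}
Here~$S_{k}^{B},T_{k}^{B}$ are quadratic forms in the block alone.
The terms~$S_{k}^{x},T_{k}^{x}$ are quadratic forms in the slice alone, and they are the same for all~$q$ blocks.

\section{Conquer}\label{sec:conquer}
We first express~$S_{k}^{x}$ and~$T_{k}^{x}$ through a few bilinear forms, and then diagonalise these forms simultaneously.

\begin{notations}---
Let~$\one$ be the all-ones vector. For vectors~$\xi,\eta$ of length~$m$ and~${\kappa\in\{0,1\}}$, set
\begin{gather*}
\dotw{\xi}{\eta}=\sum_{j}w_{j}\xi_{j}\eta_{j},\qquad
H(\xi,\eta)=\sum_{j}w_{j}t_{j}\xi_{j}\eta_{j}-\dotw{\xi}{\one}\dotw{\eta}{\one},\\
G_{k}^{\kappa}(\xi,\eta)=\kappa\,\xi_{k}\eta_{k}+\sum_{j\neq k}\frac{w_{j}}{h_{jk}}(\xi_{j}-\xi_{k})(\eta_{j}-\eta_{k}).
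\end{gather*}
We also put~${V=\dotw{v}{\one}}$, ${y=d-V\one}$ and~${z=y+v}$, and likewise with tildes.
\end{notations}

\begin{lemma}\label{lem:unwanted}--- For every~$k$,
\begin{subequations}
\begin{align}
S_{k}^{x}&=G_{k}^{1}(y,\tilde y)+\dotw{z}{\tilde z}-\dotw{y}{\tilde y}+(t_{k}-1)\dotw{v}{\tilde v}-H(v,\tilde v),\label{eq:Sx}\\
T_{k}^{x}&=G_{k}^{0}(z,\tilde z)-G_{k}^{1}(v,\tilde v)+\dotw{v}{\tilde v}.\label{eq:Tx}
\end{align}
\end{subequations}
\end{lemma}
\begin{proof}
Setting~${B=\tilde B=0}$ in~(\ref{eq:ST}) and expanding~${p_{jk}=\delta_{jk}+h_{jk}v_{j}}$, we obtain
\[
S_{k}^{x}=G_{k}^{1}(d,\tilde d)+\sum_{j\neq k}w_{j}\bigl((d_{j}-d_{k})\tilde v_{j}+v_{j}(\tilde d_{j}-\tilde d_{k})+(t_{k}-t_{j})v_{j}\tilde v_{j}\bigr).
\]
The summand vanishes for~${j=k}$, so
\[
S_{k}^{x}=G_{k}^{1}(d,\tilde d)-d_{k}\tilde V-V\tilde d_{k}+\dotw{d}{\tilde v}+\dotw{v}{\tilde d}+t_{k}\dotw{v}{\tilde v}-\sum_{j}w_{j}t_{j}v_{j}\tilde v_{j}.
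\]
Equation~(\ref{eq:Sx}) follows from the two relations
\begin{align*}
G_{k}^{1}(d,\tilde d)-d_{k}\tilde V-V\tilde d_{k}&=G_{k}^{1}(y,\tilde y)-V\tilde V,\\
\dotw{d}{\tilde v}+\dotw{v}{\tilde d}&=\dotw{z}{\tilde z}-\dotw{y}{\tilde y}-\dotw{v}{\tilde v}+2V\tilde V.
\end{align*}

Next, (\ref{eq:p}) and~${z_{j}-z_{k}=\delta_{jk}+v_{j}-v_{k}}$ give
\begin{multline*}
\frac{p_{jk}\tilde p_{jk}-p_{kj}\tilde p_{kj}}{h_{jk}^{2}}+\frac{\delta_{jk}\tilde\delta_{jk}}{h_{jk}}\\
=\frac{(z_{j}-z_{k})(\tilde z_{j}-\tilde z_{k})-(v_{j}-v_{k})(\tilde v_{j}-\tilde v_{k})}{h_{jk}}+v_{j}\tilde v_{j}-v_{k}\tilde v_{k}.
\end{multline*}
Summed over~${j\neq k}$ with the weights~$w_{j}$, this equals
\[
G_{k}^{0}(z,\tilde z)-G_{k}^{0}(v,\tilde v)+\dotw{v}{\tilde v}-Wv_{k}\tilde v_{k}.
\]
Adding~${(W-1)v_{k}\tilde v_{k}}$ yields~(\ref{eq:Tx}).
\end{proof}

The forms~$G_{k}^{\kappa}$ also occur in Gaudin's spin model~\cite{gaudin}, in the sector with one excitation, and~$H$ is a rank-one modification of a diagonal form~\cite{golub}.
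Their diagonalisation is classical in those settings. We prove the version that we need. Set
\[
R_{\xi}(s)=\sum_{j}\frac{w_{j}\xi_{j}}{s-t_{j}},\qquad \varphi_{\kappa}=\kappa+R_{\one},
\]
so that~${\varphi_{1}=g/f}$ and~${\varphi_{0}=(g-f)/f}$.

\begin{lemma}\label{lem:diag}--- The following statements hold.
\begin{enumerate}
\item[(i)] The forms~${G_{1}^{1},\ldots,G_{m}^{1}}$, $\dotw{\cdot}{\cdot}$ and~$H$ are linear combinations of the~$m$ products~${R_{\xi}(\sigma)R_{\eta}(\sigma)}$, where~$\sigma$ runs over the roots of~$g$.
\item[(ii)] The forms~${G_{1}^{0},\ldots,G_{m}^{0}}$ and~$\dotw{\cdot}{\cdot}$ can be computed together with~${2m-1}$ multiplications, and with~$m$ multiplications if~$\K$ is $m$-admissible.
\end{enumerate}
\end{lemma}
\begin{proof}
Let~$\xi\eta$ be the entrywise product. Lagrange's identity gives
\begin{equation}\label{eq:lagrange}
\varphi_{\kappa}R_{\xi\eta}-R_{\xi}R_{\eta}=\kappa R_{\xi\eta}+\sum_{i<j}\frac{w_{i}w_{j}(\xi_{i}-\xi_{j})(\eta_{i}-\eta_{j})}{(s-t_{i})(s-t_{j})}.
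\end{equation}
This function has at most a simple pole at~$t_{k}$, with residue~${w_{k}G_{k}^{\kappa}(\xi,\eta)}$.
Since~$\varphi_{\kappa}$ has a simple pole there with residue~$w_{k}$, we get
\begin{equation}\label{eq:value}
G_{k}^{\kappa}(\xi,\eta)=\Bigl(R_{\xi\eta}-\frac{R_{\xi}R_{\eta}}{\varphi_{\kappa}}\Bigr)(t_{k}).
\end{equation}

Suppose that~${\kappa=1}$, or that~${\kappa=0}$ and~$\K$ is $m$-admissible.
The finite zeros~$\sigma$ of~$\varphi_{\kappa}$ are then simple and lie in~$\K$.
There are~$m$ of them in the first case; in the second there are~${m-1}$, and~${W\neq0}$.
The function~${R_{\xi}R_{\eta}/\varphi_{\kappa}}$ vanishes at infinity and has only simple poles, with residue~${w_{j}\xi_{j}\eta_{j}}$ at~$t_{j}$. Hence
\begin{equation}\label{eq:partial}
\frac{R_{\xi}R_{\eta}}{\varphi_{\kappa}}=R_{\xi\eta}+\sum_{\sigma}\frac{\pi_{\sigma}}{s-\sigma},
\qquad \pi_{\sigma}=\frac{R_{\xi}(\sigma)R_{\eta}(\sigma)}{\varphi_{\kappa}'(\sigma)},
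\end{equation}
and~(\ref{eq:value}) becomes~${G_{k}^{\kappa}(\xi,\eta)=\sum_{\sigma}\pi_{\sigma}/(\sigma-t_{k})}$.

We now expand~(\ref{eq:partial}) at infinity.
For~${\kappa=1}$, its left side is~${\dotw{\xi}{\one}\dotw{\eta}{\one}s^{-2}}$ up to terms of order~$s^{-3}$.
The coefficients of~$s^{-1}$ and~$s^{-2}$ give
\begin{equation}\label{eq:parseval}
\dotw{\xi}{\eta}=-\sum_{\sigma}\pi_{\sigma},\qquad H(\xi,\eta)=-\sum_{\sigma}\sigma\,\pi_{\sigma},
\end{equation}
which proves~(i).
For~${\kappa=0}$, the coefficient of~$s^{-1}$ gives
\[
\dotw{\xi}{\eta}=\frac{\dotw{\xi}{\one}\dotw{\eta}{\one}}{W}-\sum_{\sigma}\pi_{\sigma}.
\]
This adds one multiplication to the~${m-1}$ products~$\pi_{\sigma}$, and proves~(ii) in the admissible case.

In general, $fR_{\xi}$ and~$fR_{\eta}$ are polynomials of degree less than~$m$.
Evaluation and interpolation compute their product, and so~$R_{\xi}R_{\eta}$, with~${2m-1}$ multiplications.
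The coefficient of~${(s-t_{j})^{-2}}$ in~$R_{\xi}R_{\eta}$ is~${w_{j}^{2}\xi_{j}\eta_{j}}$.
Linear operations therefore give~$\dotw{\xi}{\eta}$, the function~$R_{\xi\eta}$, and the residues of~(\ref{eq:lagrange}).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Apply Lemma~\ref{lem:diag}(i) to~$(y,\tilde y)$ and to~$(v,\tilde v)$, and Lemma~\ref{lem:diag}(ii) to~$(z,\tilde z)$.
By Lemma~\ref{lem:unwanted}, this computes all the~$S_{k}^{x}$ and~$T_{k}^{x}$ with~$\mu$ multiplications.
We subtract them in~(\ref{eq:split}) for each of the~$q$ blocks, and then subtract~$t_{k}$ times the second line from the first.
Thus~${qr+\mu}$ multiplications evaluate
\begin{equation}\label{eq:affine}
F(x)=x\cdot M+C(M)
\end{equation}
at any~$\ms{2}{2m}$ matrix~$x$, where the matrix~$C(M)$ does not depend on~$x$.

Let~$x_{0}$ be any~$\ms{2}{2m}$ matrix of linear forms in~$(N,M)$, and put~${x_{i}=x_{0}+N_{i}}$.
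Then~${N_{i}\cdot M=F(x_{i})-F(x_{0})}$, so~${(l+1)(qr+\mu)}$ multiplications suffice.

It remains to choose~$x_{0}$ so that~$4m$ of them occur twice. This step adapts Waksman's sign change~\cite{waksman}.
Superscripts~$(1)$ and~$(2)$ will refer to the first two blocks of~$M$.
The forms~${d_{k},v_{k},\tilde d_{k},\tilde v_{k}}$ are coordinates on~$\ms{2}{2m}$ matrices, so there is a matrix~$Z$, linear in~$M$, with
\[
\begin{aligned}
2d_{k}(Z)&=-\tilde\beta_{k}^{(1)}-\tilde\beta_{k}^{(2)},&\qquad 2\tilde d_{k}(Z)&=-\beta_{k}^{(1)}-\beta_{k}^{(2)},\\
2v_{k}(Z)&=-\tilde\gamma_{k}^{(1)}-\tilde\gamma_{k}^{(2)},& 2\tilde v_{k}(Z)&=-\gamma_{k}^{(1)}-\gamma_{k}^{(2)}.
\end{aligned}
\]
Take~${x_{0}=Z-N_{1}/2}$, so that~${x_{0}+x_{1}=2Z}$.
Each factor of~$D_{k}^{(1)}(x_{0})$ is then the opposite of the corresponding factor of~$D_{k}^{(2)}(x_{1})$, and these two products are equal.
In the same way~${D_{k}^{(2)}(x_{0})=D_{k}^{(1)}(x_{1})}$, and both equalities hold with~$E_{k}$ in place of~$D_{k}$.
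This saves~$4m$ multiplications in~$F(x_{0})$.
\end{proof}

We still have to produce admissible fields. Any extension of an $m$-admissible field is $m$-admissible.

\begin{lemma}\label{lem:admissible}--- Let~${m\geq2}$. The following fields are $m$-admissible:
\begin{itemize}
\item the field of real algebraic numbers;
\item $\Q$, when~${m\in\{2,3,4,6,8,12\}}$;
\item any field with more than~$3m$ elements that contains a primitive $m$-th root of unity.
\end{itemize}
\end{lemma}
\begin{proof}
For the first case, take~${f=\prod_{j=1}^{m}(s-2j)}$ and~${g=\prod_{j=1}^{m}(s-2j-1)}$.
All the weights~${w_{j}=g(2j)/f'(2j)}$ are negative.
So~${W\neq0}$, and~$\varphi_{0}$ has a zero between any two consecutive poles.
This accounts for the~${m-1}$ roots of~${g-f}$.

For the other cases, let~$\Gamma$ be a subgroup of~$\mathrm{PGL}_{2}(\K)$ of order~$m$ that has three orbits~${O_{0},O_{1},O_{2}}$ of size~$m$ on~${\K\cup\{\infty\}}$.
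After a conjugation, ${\infty\in O_{0}}$.
The sum of the elements of~$\Gamma$, seen as rational functions, has a simple pole at each point of~$O_{0}$ and no other pole.
It therefore has degree~$m$. It is $\Gamma$-invariant, so the three orbits are three of its fibres.
Compose it with a homography so that it takes the values~${0,\infty,-1}$ on~${O_{0},O_{1},O_{2}}$.
The result is~$e/f$, where~$f$ is monic with root set~$O_{1}$ and~$e$ has degree~${m-1}$ and root set~${O_{0}\setminus\{\infty\}}$.
Then~${g=f+e}$ has root set~$O_{2}$, as required.

In the third case, we let~$\Gamma$ consist of the multiplications by $m$-th roots of unity.
Over~$\Q$, the maps~${s\mapsto(s-1)/(s+1)}$ and~${s\mapsto-s}$ generate a dihedral group of order~$8$.
The maps~${s\mapsto(2s-1)/(s+1)}$ and~${s\mapsto1/s}$ generate one of order~$12$.
These groups have subgroups of all the listed orders, and only finitely many points have a non-trivial stabiliser.
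\end{proof}

\begin{remark}--- For~$\ms{8}{8}$ matrices over~$\Q$, one may take
\[
f(s)=(s+1)(s-2)(s-3)(s-4),\quad g(s)=f(-s),\quad g-f=4s(2s-1)(2s+1).
\]
Then~${t=(-1,2,3,4)}$, ${w=(\frac15,20,-105,\frac{504}{5})}$ and~${W=16}$.
One evaluation of~(\ref{eq:affine}) takes~${2\cdot26+12=64}$ multiplications, and the whole product takes~${5\cdot64-16=304}$.
\end{remark}

\section{Other sizes and the~$\ms{9}{9}$ product}\label{sec:nine}
With the choice~${x_{0}=0}$, the same products also serve for rows and columns that do not fit into slices and blocks.

\begin{proposition}\label{prop:general}---
Let~${m\geq2}$ and let~$\K$ be $m$-admissible, of characteristic other than~$2$.
Let~${n_{1}=2l+\varepsilon}$ and~${n_{3}=qm+\rho}$, with~${l,q\geq1}$, ${\rho\geq0}$ and~${\varepsilon\in\{0,1\}}$. Then
\[
[n_{1},2m,n_{3}]\leq q(l+1)\frac{m(3m+1)}{2}+3lm+\rho\,m(2l+1)+\varepsilon\,m(n_{3}+1).
\]
\end{proposition}
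\begin{proof}
At~${x_{0}=0}$, the~$3m$ products of Lemma~\ref{lem:diag} vanish and those of~(\ref{eq:products}) give~$S_{k}^{B}$ and~$T_{k}^{B}$.
The~$l$ slices and~$q$ blocks thus cost~${q(l+1)r+3lm}$ multiplications.

Consider a leftover column, with upper and lower halves~$a$ and~$\tilde a$, and let~$\sigma$ run over the roots of~$g$.
By~(\ref{eq:parseval}) with~${\eta_{j}=a_{j}/w_{j}}$, there are linear forms~$\theta_{\sigma}$ in~$a$ such that
\begin{equation}\label{eq:column}
\sum_{j}\xi_{j}a_{j}=\sum_{\sigma}R_{\xi}(\sigma)\,\theta_{\sigma}\qquad\textrm{for all}\ \xi.
\end{equation}
We compute the~$m$ products~$\theta_{\sigma}\tilde\theta_{\sigma}$ once.
For each slice and for~${\xi\in\{y,v\}}$, we compute
\begin{equation}\label{eq:extra}
\bigl(R_{\xi}(\sigma)+\tilde\theta_{\sigma}\bigr)\bigl(R_{\tilde\xi}(\sigma)+\theta_{\sigma}\bigr).
\end{equation}
The products~${R_{\xi}(\sigma)R_{\tilde\xi}(\sigma)}$ are already known, so we obtain~${R_{\xi}(\sigma)\theta_{\sigma}+R_{\tilde\xi}(\sigma)\tilde\theta_{\sigma}}$.
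The definitions give~${R_{y}=R_{u}+sR_{v}-V\varphi_{1}}$, whence~${R_{u}(\sigma)=R_{y}(\sigma)-\sigma R_{v}(\sigma)}$.
By~(\ref{eq:column}), we recover the two entries of the result.
Each leftover column costs~${m(2l+1)}$ multiplications.

Finally, treat a leftover row~$(u,\tilde u)$ as a slice with~${v=\tilde v=0}$.
Only~$S_{k}$ is needed, and it involves~$m$ of the products~(\ref{eq:products}).
Moreover~${S_{k}^{x}=G_{k}^{1}(u,\tilde u)}$ is a combination of the~$m$ products~${R_{u}(\sigma)R_{\tilde u}(\sigma)}$.
These also allow us to treat each leftover column with the~$m$ products~(\ref{eq:extra}) for~${\xi=u}$.
The row costs~${m(n_{3}+1)}$ multiplications.
\end{proof}

Over~$\Q$, the values~${m=q=3}$, ${l=4}$, ${\varepsilon=1}$ and~${\rho=0}$ give~${[9,6,9]\leq225+36+30=291}$.
Rosowski's algorithm~\cite{rosowski} gives~${[9,3,9]\leq147}$.
Adding the two, we get~${[9,9,9]\leq438}$, where his algorithm alone gives~$441$.

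\section{Concluding remarks}
The expansion~(\ref{eq:split}) needs commuting entries.
We therefore improve no entry of the non-commutative table of~\cite{sedoglavic}, and in a block recursion our algorithms can only be used at the last level.
They also give no improvement for square sizes~${n\leq7}$.

The cubic coefficient~$3/8$ is not a record by itself.
Trilinear aggregation reaches~${n^{3}/3+15n^{2}/4+O(n)}$ without commutativity~\cite{schwartz} and has been refined since; recursion makes the cubic coefficient arbitrarily small.
The interest of~(\ref{eq:square}) is its small quadratic term, which lets the gain appear as early as~${n=8}$.

In the square case, the algorithm uses~$O(n^{3})$ additions and products by constants, the same order as the classical one.
It is meant for entries that are expensive to multiply, such as large rational numbers or polynomials.
We have not studied its running time or its numerical behaviour.

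We do not know whether~$\Q$ is $m$-admissible for every~$m$.
Nor do we know whether slices of three or more rows admit an analogue of Lemma~\ref{lem:unwanted}.

\appendix
\section{Summary of counts}
The table lists upper bounds on~$[n,n,n]$.
The second and third columns come from Proposition~\ref{prop:main}, with real algebraic and with rational constants respectively.
The last two columns place a published non-commutative algorithm, whose cost is written~$\langle n_{1},n_{2},n_{3}\rangle$, on top of the algorithms of Waksman and Rosowski.
These compositions were chosen by hand; we did not search over paddings and uneven splittings.

\begin{center}
\begin{tabular}{r|rr|r|rl}
$n$&real&rational&Waksman&\multicolumn{2}{l}{composition}\\\hline
$8$&$\mathbf{304}$&$\mathbf{304}$&$316$&$322$&$\langle2,2,2\rangle\cdot[4,4,4]$~\cite{strassen}\\
$10$&$\mathbf{550}$&$\mathbf{574}$&$595$&$595$&$\langle2,2,2\rangle\cdot[5,5,5]$~\cite{strassen}\\
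$12$&$\mathbf{900}$&$\mathbf{900}$&$1002$&$920$&$\langle3,6,3\rangle\cdot[4,2,4]$~\cite{smirnov}\\
$14$&$\mathbf{1372}$&$\mathbf{1420}$&$1561$&$1519$&$\langle2,2,2\rangle\cdot[7,7,7]$~\cite{strassen}\\
$16$&$\mathbf{1984}$&$\mathbf{1984}$&$2296$&$2208$&$\langle4,4,4\rangle\cdot[4,4,4]$~\cite{dumas}\\
$18$&$\mathbf{2754}$&$\mathbf{2834}$&$3231$&$2920$&$\langle3,6,3\rangle\cdot[6,3,6]$~\cite{smirnov}\\
$20$&$\mathbf{3700}$&$\mathbf{3799}$&$4390$&$3910$&$\langle4,10,4\rangle\cdot[5,2,5]$~\cite{perminov}\\
$22$&$\mathbf{4840}$&$\mathbf{4960}$&$5797$&$5467$&$\langle2,2,2\rangle\cdot[11,11,11]$~\cite{strassen}\\
$24$&$\mathbf{6192}$&$\mathbf{6192}$&$7476$&$6320$&$\langle3,6,3\rangle\cdot[8,4,8]$~\cite{smirnov}
\end{tabular}
\end{center}
\end{document}
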